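# Bandit Problems in Unreliable Networks: Exact Exploration Rates under Byzantine Faults

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers a network in which some agents (the *major* bandits) observe their rewards and the others (the *minor* bandits) do not. Kar, Poor and Cui attained the Lai–Robbins constant when there is one major bandit, its plays are visible, and every agent follows the protocol. We remove all three restrictions. For every graph, set of major bandits and family of possibly Byzantine coalitions, we show that a cut condition characterizes the attainable exploration rates exactly. The rates adapt to the unknown number of faulty agents, and honest minor bandits have bounded regret. For networks that admit Byzantine broadcast and have a majority of honest major bandits, we also find the optimal regret constant under attack. One rule attains it for all faulty sets simultaneously.**

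***Index Terms*—Networked Bandits; Asymptotic Efficiency; Unobservable Rewards; Byzantine Faults.**

## I. Introduction

### A. Background and Motivation

This paper concerns the networked bandit problem of Kar, Poor and Cui [1], in which $N$ agents sample the same $k$ populations and only one sees its rewards. Their main theorem [1, Theorem 3] gives a rule under which this major bandit explores at the Lai–Robbins rate [2] and each minor bandit has regret $o(\log t)$. The whole network then pays $C\log t$, the optimal regret of one learner. Here $C=\sum_jc_j$ has one term for each inferior population. The proof in [1] covers Gaussian rewards, and the cases of several major bandits and of invisible plays are left open. The theorem also relies on every agent to relay information faithfully, although a minor bandit cannot check what it is told.

We allow any number $m$ of major bandits, hide all plays, and let an unknown set of agents behave arbitrarily. Suppose, for example, that at most $f$ agents may be faulty. We ask that major bandit $v$ perform at most a fraction $w_v(b)$ of the Lai–Robbins exploration whenever at most $b$ agents actually are faulty. We prove that this is possible if and only if

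$$\sum_{v\in K}w_v(b)\ge1\quad\text{for every component }K\text{ left after deleting at most }f+b\text{ vertices},$$

where minor bandits have weight zero. Honest minor bandits can then have regret $O(1)$. The case $f=0$, $m=1$ strengthens the theorem of [1], for all the reward families in its statement.

On sufficiently connected graphs we also determine the regret under attack. If $b$ major bandits are faulty, the optimal worst-case regret per honest major bandit is

$$\left[\frac{C}{m-f}+\Big(\frac1{m-f-b}-\frac1{m-f}\Big)\max_jc_j+o(1)\right]\log t.$$

Thus the worst attack raises the cost of only one population, however many there are.

Fault-free cooperation is by now well understood. The closest result is the leader–follower rule DPE2 of Wang et al. [3], which improves on [4] and attains the Lai–Robbins constant on a graph with finite expected communication. Order-optimal individual regret with constant communication appears in [5], and bounded regret for a free rider in [6]. Newton, Ganesh and Reeve [7] give an asymptotically optimal gossip rule and name robustness to malicious agents as a challenge. Rules that tolerate such agents include [8], [9] and [10], but their bounds do not identify the optimal constant. We know of no earlier result that does so in the presence of Byzantine agents.

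Several of our tools are borrowed. Byzantine broadcast on graphs is due to Dolev [11], and the simulation in our lower bound follows Fischer, Lynch and Merritt [12]. General families of faulty sets, and cuts formed by two such sets, come from [13] and [14]. The loss of twice the number of faulty sensors is known in sequential hypothesis testing [15]. Median-of-means estimates were used for bandits in [16].

Section I-B fixes notation. Section II describes the model and proves the lower bounds. Section III gives the allocation rules and the main theorem, which is proved in Section IV. Section V concludes, and the Appendix proves two statistical lemmas.

### B. Notation

**Preliminaries:** Logarithms are natural unless a base is shown, and $x_+=\max(x,0)$. Terms written $O(\cdot)$ or $o(\cdot)$ may depend on the populations and the network. In the upper bounds they never depend on the behavior of the faulty agents.

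**Graphs:** $G$ is an undirected graph on a set $V$ of $N$ vertices, and $\Omega_n$ is the set of neighbors of $n$. For $X\subseteq V$, the graph $G-X$ is obtained by deleting the vertices in $X$.

## II. Problem Formulation

### A. Setup

The bandits are the vertices of $G$. The major bandits form a set $M$ of size $m\ge1$. At each stage every bandit samples one of $k\ge2$ populations and then exchanges one message with each neighbor. Population $j$ yields independent rewards with density $p(\cdot,\theta_j)$ and mean $\mu(\theta_j)$, where $\theta=(\theta_1,\dots,\theta_k)\in\Theta^k$ is unknown.

A major bandit sees its own rewards. A minor bandit sees none. Nobody sees another bandit's plays, and the recipient of a message knows which neighbor sent it. A *distributed allocation rule* gives each bandit a possibly randomized program that chooses its samples and messages from what it has seen. The programs depend neither on $\theta$ nor on a horizon.

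Let $\mathcal Z$ be a known nonempty family of subsets of $V$, closed under taking subsets, and put $f=\max_{Z\in\mathcal Z}|Z|$. The main example is the family $\mathcal Z_f$ of all sets of size at most $f$. An unknown set $B\in\mathcal Z$ is *faulty*, and the other bandits are *honest*. The faulty bandits follow an *attack*: a joint strategy that may depend on $\theta$, the rule and the entire past of the network. A *scenario* consists of $\theta$, $B$ and an attack.

Let $\mu^*$ be the largest mean, $J$ the set of populations attaining it, and $\Delta_j=\mu^*-\mu(\theta_j)$. Let $T^n_t(j)$ count the samples that bandit $n$ takes from $j$ in the first $t$ stages. The individual and network regrets are

$$R^n_t=\sum_{j\notin J}\Delta_j\,\mathbb E[T^n_t(j)],\qquad R^{\rm net}_t=\sum_{n\notin B}R^n_t .$$

When $B=\emptyset$, the average regret of [1] is $R^{\rm net}_t/N$.

### B. Preliminary results

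A rule is *good* if $R_t^n=o(t^\alpha)$ for every $\alpha>0$, every scenario and every honest $n$. Let $I(\vartheta,\lambda)$ be the Kullback–Leibler divergence between the laws with parameters $\vartheta,\lambda\in\Theta$. We keep the following assumptions of [1], [2].

**(E.1):** If $\mu(\lambda)>\mu(\vartheta)$, then $0<I(\vartheta,\lambda)<\infty$. Moreover, for each $\varepsilon>0$ there is $\delta>0$ such that $|I(\vartheta,\lambda')-I(\vartheta,\lambda)|<\varepsilon$ whenever $0\le\mu(\lambda')-\mu(\lambda)\le\delta$.

**(E.2):** Every mean $\mu(\lambda)$ is a limit of strictly larger means in the family.

For $j\notin J$ and any $j^*\in J$, put

$$I_j=I(\theta_j,\theta_{j^*}),\qquad c_j=\Delta_j/I_j,\qquad C=\sum_{j\notin J}c_j,\qquad c_{\max}=\max_{j\notin J}c_j,$$

with an empty maximum equal to zero. By (E.1)–(E.2), $I_j$ does not depend on $j^*$, and $I(\theta_j,\lambda)$ can be made arbitrarily close to $I_j$ with $\mu(\lambda)>\mu^*$. We write $\theta[j\to\lambda]$ for $\theta$ with its $j$-th entry replaced by $\lambda$.

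**Lemma 1** *Let (E.1) hold, let the rule be good, and let $j\notin J$ and $\mu(\lambda)>\mu^*$. Consider two scenarios, with parameters $\theta$ and $\theta[j\to\lambda]$, and a nonempty set $K$ of bandits that are honest in both. Suppose that both scenarios are realized by the same system of interacting programs, and differ only in the law of the rewards fed to $K\cap M$. Then, in the first scenario,*

$$\liminf_{t\to\infty}\frac1{\log t}\sum_{v\in K\cap M}\mathbb E[T^v_t(j)]\ge\frac1{I(\theta_j,\lambda)}.\tag{1}$$

*Proof:* Let $\mathbb P_1,\mathbb P_2$ be the two laws of the system up to stage $t$, omitting unobserved rewards. By the chain rule, their divergence is
$$D=I(\theta_j,\lambda)\sum_{v\in K\cap M}\mathbb E_1[T^v_t(j)].$$
Fix $n\in K$ and let $U=\{T^n_t(j)>t/2\}$. Goodness and Markov's inequality give $\mathbb P_1(U)+\mathbb P_2(U^c)=o(t^{\alpha-1})$ for every $\alpha>0$. The Bretagnolle–Huber inequality [17, Theorem 14.2] states that this sum is at least $e^{-D}/2$. Hence $\liminf D/\log t\ge1$. ∎

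**Lemma 2** *Let (E.1) hold and let the rule be good. Let $B,F\in\mathcal Z$, and let $K$ be a component of $G-(B\cup F)$. For every $\theta$, every $j\notin J$ and every $\lambda$ with $\mu(\lambda)>\mu^*$, some attack by $B$ forces (1).*

*Proof:* Replacing $F$ by $F\setminus B$, assume that the two sets are disjoint. Let $W=V\setminus(K\cup B\cup F)$. No edge joins $K$ to $W$.

Build a system with one copy of each program in $K\cup B\cup F$ and two copies, $W'$ and $W''$, of the programs in $W$. Inside each of these three groups, messages travel as in $G$. The remaining links and rewards are as follows.

- $F$ communicates with $W'$ in place of $W$. The major bandits of $F\cup W'$ receive rewards drawn under $\theta$.
- $B$ communicates with $W''$ in place of $W$. The major bandits of $B\cup W''$ receive rewards drawn under $\theta[j\to\lambda]$.
- $W'$ receives blank messages on its links from $B$, and $W''$ on its links from $F$. What they send on those links is discarded.

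If $K$ receives rewards under $\theta$, this system is the real network under $\theta$ with $W=W'$. The faulty set is $B$, which simulates $B\cup W''$ on fabricated rewards and sends blanks to $W$.

If $K$ receives rewards under $\theta[j\to\lambda]$, it is the real network under that parameter with $W=W''$. The faulty set is now $F$, which simulates $F\cup W'$. Lemma 1 applies. ∎

For $m>2f$ and $0\le b\le f$, define

$$x_b=\frac1{m-f-b},\qquad C_b=x_0C+(x_b-x_0)c_{\max}.\tag{2}$$

**Lemma 3** *Let (E.1)–(E.2) hold, $\mathcal Z=\mathcal Z_f$ and $m>2f$. For every good rule, every $\theta$ and every $B\in\mathcal Z_f$, with $b=|B\cap M|$,*

$$\liminf_{t\to\infty}\ \sup_{\text{attacks by }B}\frac{R^{\rm net}_t}{\log t}\ge(m-b)C_b .$$

*Proof:* We count only the regret of major bandits and let faulty minor bandits follow the rule. We may therefore assume $B\subseteq M$, and also $C>0$. Choose $j$ with $c_j=c_{\max}$ and $\lambda$ with $\mu(\lambda)>\mu^*$. Let the members of $B$ run their programs on rewards fabricated under $\theta[j\to\lambda]$. All expectations below refer to this scenario.

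Take $F\subseteq M\setminus B$ with $|F|=f$. Compare with the scenario in which the parameter is $\theta[j\to\lambda]$, the set $B$ is honest, and $F$ fabricates its rewards under $\theta$. Lemma 1 applies with $K=V\setminus(B\cup F)$, which contains $m-b-f$ major bandits. Averaging over $F$ gives

$$\liminf_t\frac1{\log t}\sum_{v\in M\setminus B}\mathbb E[T^v_t(j)]\ge\frac{(m-b)x_b}{I(\theta_j,\lambda)}.$$

Next let $l\ne j$ be inferior, let $\mu(\lambda')>\mu^*$, and take $F\subseteq M\setminus B$ with $|F|=f-b$. Compare with the scenario with parameter $\theta[l\to\lambda']$ and faulty set $B\cup F$, in which $B$ fabricates as before and $F$ fabricates under $\theta$. Lemma 1 and averaging give

$$\liminf_t\frac1{\log t}\sum_{v\in M\setminus B}\mathbb E[T^v_t(l)]\ge\frac{(m-b)x_0}{I(\theta_l,\lambda')}.$$

Multiply these bounds by the gaps and add them. Then let $\mu(\lambda)$ and $\mu(\lambda')$ decrease to $\mu^*$. ∎

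**Remark 4** The attack in Lemma 2 depends on $j$, so for $B\ne\emptyset$ its bounds cannot simply be summed over populations. This is why Lemma 3 needs its own argument.

To match either bound, a major bandit must make do with a fraction $w$ of the usual exploration. Its own estimate is then reliable only up to an error probability of about $t^{-w}$, whereas the network needs about $1/t$. The rules below make a major bandit explore further whenever it meets more disagreement than the faults could explain.

## III. Asymptotically Efficient Resilient Allocation Rules

The next two assumptions are also taken from [1].

**(E.3):** Every reward law has finite variance.

**(E.4):** For an i.i.d. sequence $Y_1,Y_2,\dots$ with parameter $\vartheta$, there are statistics $g_{\tau,s}=g_{\tau,s}(Y_1,\dots,Y_s)$, $1\le s\le\tau$, which do not involve $\vartheta$, are nondecreasing in $\tau$, and satisfy

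$$\mathbb P_\vartheta\Big(\min_{s\le\tau}g_{\tau,s}<r\Big)=o(1/\tau)\quad\text{for every }r<\mu(\vartheta),\tag{3}$$

$$\lim_{\varepsilon\downarrow0}\limsup_{\tau\to\infty}\frac1{\log\tau}\sum_{s\le\tau}\mathbb P_\vartheta\big(g_{\tau,s}\ge\mu(\lambda)-\varepsilon\big)\le\frac1{I(\vartheta,\lambda)}\quad\text{if }\mu(\lambda)>\mu(\vartheta).\tag{4}$$

We add a boundary version of (3). It is needed only when several major bandits face several best populations.

**(E.5):** At $r=\mu(\vartheta)$, the probability in (3) is $O(\tau^{-1}\log^c\tau)$ for some $c$.

The KL-UCB index with threshold $\gamma=\log\tau+3\log\log\tau$ satisfies (E.4)–(E.5) in regular one-parameter natural exponential families, including the Gaussian, Bernoulli and Poisson families. For this index, the probability in (E.5) is at most $e\lceil\gamma\log\tau\rceil e^{-\gamma}$ [18].

A *rate table* $w$ assigns numbers $0\le w_v(0)\le\dots\le w_v(f)$ to each $v\in M$. A rule *attains* $w$ if, in every scenario,

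$$\mathbb E[T^v_t(j)]\le\Big(\frac{w_v(|B|)}{I_j}+o(1)\Big)\log t\qquad(v\in M\setminus B,\ j\notin J).\tag{5}$$

The *cut condition* on $w$ is

$$\sum_{v\in K\cap M}w_v(|B|)\ge1\quad\text{for all }B,F\in\mathcal Z\text{ and all components }K\text{ of }G-(B\cup F).\tag{6}$$

**Epochs:** Epoch $i$ consists of stages $2^i,\dots,2^{i+1}-1$. Every bandit holds an *incumbent* population, initially population 1, and samples it whenever it has no other instruction. Minor bandits sample nothing else.

Each epoch opens with a fixed schedule of boundedly many steps. A sampling step is allotted $3ki^9$ stages, and a communication step a bounded number of stages. The schedule is run from an epoch $i_0\ge2$ after which it always fits.

**Major bandits:** For each population, a major bandit stores two sequences of rewards, the *pilot stream* and the *index stream*. Both are kept across epochs, so only the first reading of an entry costs a sample.

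Let $\operatorname{med}(q,s)$ denote the median of $q$ block means with $s$ samples per block. In epoch $i$, put $\ell=\lceil\log i\rceil$. The *pilot estimate* $\bar\mu_j$ is $\operatorname{med}(\ell^2,\ell^3)$, computed from the first $\ell^5$ pilot entries.

During the epoch, major bandit $v$ builds a growing *shortlist* $S^v$. When $j$ enters the shortlist it is *audited*: the bandit takes $i^6$ new samples and computes $\hat\mu_j=\operatorname{med}(i^3,i^3)$. The bandit's *list* is always

$$A^v=\Big\{j\in S^v:\hat\mu_j\ge\max_{l\in S^v}\hat\mu_l-2/i\Big\}.$$

There are three operations.

- *Start.* Set $S^v=\{j:\bar\mu_j\ge\max_l\bar\mu_l-2/\ell\}$ and audit its members. Fix $r^v=\max_{j\in S^v}\hat\mu_j-1/i$ for the rest of the epoch.
- *Test $j$ at rate $x$.* If $x=0$ or $j\in S^v$, do nothing. Otherwise let $\tau=\lceil2^{ix}\rceil$ and read the index stream of $j$ for $s=1,\dots,\min(\tau,i^9)$, stopping if $g_{\tau,s}<r^v$. If this never happens, add $j$ to $S^v$.
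- *Full audit.* Add every population to $S^v$.

**$\mathcal{RA}(w)$: a rule for arbitrary networks.** Information spreads by *polls*. In a poll, bandit $n$ keeps a set $H^n(Z)$ of lists for each $Z\in\mathcal Z$ with $n\notin Z$. Initially this set is $\{A^n\}$ for a major bandit and empty for a minor bandit. For $N$ stages, neighbors exchange their sets and update

$$H^n(Z)\leftarrow H^n(Z)\cup\bigcup_{l\in\Omega_n\setminus Z}H^l(Z).$$

Malformed messages are ignored. We say that $Z$ *explains* the poll at $n$ if $n\notin Z$ and the final $H^n(Z)$ contains exactly one list. The schedule is as follows.

1. Each major bandit $v$ performs Start, takes *level* 0, and tests every population at rate $w_v(0)$.
2. The following round is repeated $m(f+1)+1$ times. A poll is held. A major bandit at level $b\le f$ moves to level $b+1$ if no set of size at most $b$ explains its poll. On moving, it tests every population at rate $w_v(b+1)$ if $b<f$, and makes a full audit if $b=f$.
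3. A last poll is held. Every bandit whose poll has an explanation picks one, say $Z$, and adopts the smallest member of the list in $H^n(Z)$ as its incumbent.

**$\mathcal{RA}^*$: a rule for well-connected networks.** Suppose that

$$\mathcal Z=\mathcal Z_f,\qquad m>2f,\qquad N>3f,\qquad G\text{ is }(2f+1)\text{-vertex-connected}.\tag{7}$$

Under the last two conditions there is a deterministic *broadcast* protocol of bounded duration that tolerates $f$ faulty vertices [11]. All honest vertices receive the same value, and it is the sender's value if the sender is honest. An invalid value is read as the list $\{1\}$.

Each major bandit performs Start. The following round is then repeated $mk+1$ times.

1. The major bandits broadcast their lists. If no list is announced by at least $m-f$ of them, they all make a full audit and idle for the rest of the round. Otherwise let $A$ be that list, which is unique because $m>2f$.
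2. Each major bandit that announced another list makes a full audit and broadcasts the resulting list as a *sworn list* $A'$. It *challenges* population $\min(A'\setminus A)$ provided that $A'\not\subseteq A$ and that all its sworn lists so far in epochs between $\sqrt i$ and $i$ are equal. Every bandit can check these conditions.
3. Let $d_j\le f$ be the number of challengers of $j$ in this round. Every major bandit tests each $j$ at rate $x_{d_j}$, defined in (2).

Finally the lists are broadcast once more. If some list is announced by at least $m-f$ major bandits, everyone adopts its smallest member.

Under either rule, an honest bandit sends $O(\log t)$ messages from a finite alphabet by stage $t$. Our main result is the following.

**Theorem 5** *Let (E.1)–(E.5) hold.*

*(i) For every $G$, $M$ and $\mathcal Z$, a rate table $w$ is attained by a good rule if and only if it satisfies (6). In that case $\mathcal{RA}(w)$ is good and attains $w$, uniformly over attacks.*

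*(ii) If (6) holds, every honest minor bandit has $R^n_t=O(1)$ under $\mathcal{RA}(w)$, uniformly over attacks.*

*(iii) If (7) holds, then $\mathcal{RA}^*$ is good. For every $\theta$ and $B$, with $b=|B\cap M|$, each honest minor bandit has regret $O(1)$ and each honest major bandit has regret at most $(C_b+o(1))\log t$. Moreover,*

$$\sup_{\text{attacks by }B}R^{\rm net}_t=\big((m-b)C_b+o(1)\big)\log t,$$

*and no good rule has a smaller constant for any $\theta$ and $B$.*

**Corollary 6** *Let (E.1)–(E.4) hold, and for (a) and (b) also (E.5).*

*(a) A good rule exists if and only if every component of every $G-(B\cup F)$, with $B,F\in\mathcal Z$, contains a major bandit.*

*(b) In that case, the least network regret of a good rule when $B=\emptyset$ is $(\rho C+o(1))\log t$, where*

$$\rho=\min\Big\{\sum_{v\in M}y_v:\ y\ge0,\ \sum_{v\in K\cap M}y_v\ge1\text{ for all components }K\text{ of }G-F,\ F\in\mathcal Z\Big\}.$$

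*(c) Suppose there is one major bandit, which is never faulty, and any $f$ minor bandits may be faulty. Suppose each minor bandit is adjacent to the major bandit or joined to it by $2f+1$ internally disjoint paths. Then $\mathcal{RA}(1)$ has $R^{\rm net}_t=(C+o(1))\log t$ under every attack, and honest minor bandits have bounded regret. If the path condition fails, no rule is good.*

Part (c) with $f=0$ yields the conclusions of [1, Theorem 3], with $O(1)$ in place of $o(\log t)$ and without visible plays. Part (b) shows how the topology enters the leading constant. If every bandit is major and $\mathcal Z=\mathcal Z_1$, then $\rho=N/(N-1)$ on a cycle, while on a tree $\rho$ is the number of leaves.

## IV. Proof of Theorem 5

Fix $\theta$ and $B$. We regard all streams and all potential audit samples as drawn independently in advance, and revealed when sampled.

Let $\mathcal A_i$ be the event that all potential audit estimates of epoch $i$ are within $1/i$ of the true means. Let $\mathcal P^v_i$ be the event that all pilot estimates of $v$ in epoch $i$ are within $1/\ell$. Epoch $i$ is *regular* if $\mathcal A_i$ and all the $\mathcal P_i^v$ occur. These events do not depend on the attack.

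The next two lemmas are proved in the Appendix.

**Lemma 7** *The following hold for all large $i$.*

*(a) $\mathbb P(\mathcal A_i^c)\le mk\,e^{-i^3/8}$, and epoch $i$ is irregular with probability $O(i^{-a})$ for every $a$.*

*(b) On $\mathcal A_i$, each honest list $A^v$ consists of the best populations in $S^v$. Hence $A^v=J$ if and only if $J\subseteq S^v$, and a list equal to $J$ remains so throughout the epoch.*

*(c) In a regular epoch, every honest major bandit starts with $S^v=J$ and $r^v\ge\mu^*-2/i$.*

*(d) For each fixed $x\ge0$ there is an event $\mathcal E^v_i(x)$, determined by the streams of $v$, of probability $O(2^{-ix}i^{-2})$. On $\mathcal A_i$, it occurs whenever some $j\in J$ is still outside $S^v$ after an honest $v$ has tested it at rate $x$.*

For $j\notin J$ and $\varepsilon>0$, define on an index stream of $j$

$$Q_j(\tau)=1+\#\{s\le\tau:g_{\tau,s}\ge\mu^*-\varepsilon\}.$$

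This quantity is nondecreasing in $\tau$.

**Lemma 8** *For every $\eta>0$ there is $\varepsilon>0$ such that, for all $j\notin J$,*

$$\mathbb E\big[(Q_j(\tau)-I_j^{-1}\log\tau)_+\big]\le(2\eta+o(1))\log\tau.\tag{8}$$

The main step shows that an error can survive the rounds only if major bandits of total rate at least one make it independently.

**Lemma 9** *Consider $\mathcal{RA}(w)$ under (6), or $\mathcal{RA}^*$ under (7), and let $i$ be large.*

*(a) With probability $1-O(2^{-i}i^{-2})$, every honest bandit adopts a member of $J$ in epoch $i$.*

*(b) In a regular epoch no honest bandit makes a full audit. Under $\mathcal{RA}(w)$, honest levels never exceed $|B|$. Under $\mathcal{RA}^*$, every round has $A=J$ and all challengers are faulty.*

*Proof for $\mathcal{RA}(w)$:* At an honest bandit $n$, a poll has two properties.

- (P1) $H^n(B)$ is exactly the set of lists held by major bandits in the component of $n$ in $G-B$.
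- (P2) For $n\notin Z$, $H^n(Z)$ contains every list held by a major bandit in the component of $n$ in $G-(B\cup Z)$.

Property (P1) holds because no faulty message enters the computation of $H^n(B)$. Property (P2) holds because each such list travels along a path of honest vertices outside $Z$. By (6), all these components contain major bandits.

In a regular epoch all honest lists equal $J$ throughout, by Lemma 7(b),(c). By (P1), $B$ explains every poll at every honest bandit. This proves (b).

For (a), work on $\mathcal A_i$. Honest levels increase at most $m(f+1)$ times in total, so in some round none increases. Suppose that some honest list differs from $J$ in that round. Among the honest major bandits with such lists, choose $v$ with the lowest level $b$.

A full audit produces the list $J$, so $b\le f$. Since $v$ does not move, some $Z$ with $|Z|\le b$ explains its poll. Let $K$ be the component of $v$ in $G-(B\cup Z)$. By (P2), every $u\in K\cap M$ has $A^u=A^v\ne J$. By the choice of $v$, each such $u$ has reached level $b$, and so has tested all populations at rate $w_u(b)$. Lemma 7(b),(d) now shows that

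$$\bigcap_{u\in K\cap M}\mathcal E_i^u(w_u(b))\tag{9}$$

occurs. Applying (6) to the ordered pair $(Z,B)$ gives

$$\sum_{u\in K\cap M}w_u(b)\ge\sum_{u\in K\cap M}w_u(|Z|)\ge1.$$

For a fixed pair $(K,b)$ with this property, the events in (9) are independent, so their intersection has probability $O(2^{-i}i^{-2})$. There are finitely many pairs. Together with Lemma 7(a), this shows that, with probability $1-O(2^{-i}i^{-2})$, all honest lists equal $J$ in that round and hence in the last poll.

In that case $B$ explains the last poll, by (P1). By (P2), every explanation yields the list $J$. This proves (a).

*Proof for $\mathcal{RA}^*$:* In a regular epoch all honest major bandits, of which there are at least $m-f$, announce $J$. This proves (b).

For (a), work on the event that $\mathcal A_{i'}$ holds for all $\sqrt i\le i'\le i$. Its complement has probability $O(e^{-i^{3/2}/8})$. On this event, every honest sworn list in those epochs equals $J$.

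Honest shortlists grow at most $mk$ times in total, so in some round none grows. Suppose that some honest list differs from $J$ in that round. Its holder cannot have made a full audit. Thus the round has a list $A$ in step 1, the holder announced $A$, and $J\not\subseteq A$ by Lemma 7(b). Let $j=\min(J\setminus A)$.

Every honest major bandit that did not announce $A$ swears to $J$ and challenges $j$. Consequently at least $m-f-d_j$ honest major bandits hold $A$. Each of them tests $j$ at rate $x_{d_j}$ and leaves it outside its shortlist.

Hence, for some $d\le f$, the event $\mathcal E_i^u(x_d)$ occurs for $m-f-d\ge1$ distinct major bandits $u$. Since $(m-f-d)x_d=1$, independence and a finite union bound give probability $O(2^{-i}i^{-2})$. Otherwise all honest lists equal $J$ at the final broadcast, and every honest bandit adopts $\min J$. ∎

### Final steps in the proof of Theorem 5

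*Necessity in (i).* Suppose a good rule attains $w$. By (E.2) there is a $\theta$ with an inferior population $j$. For $B,F,K$ as in (6), Lemma 2 and (5) give

$$\sum_{v\in K\cap M}w_v(|B|)\ge I_j/I(\theta_j,\lambda).$$

Letting $\mu(\lambda)\downarrow\mu^*$ yields (6).

*Incumbents.* By Lemma 9(a), an honest bandit holds an inferior incumbent at some time during epoch $i$ with probability $O(2^{-i}i^{-2})$. The expected number of inferior incumbent samples, over all time, is therefore $O(\sum_ii^{-2})=O(1)$. This proves (ii) and the assertion about minor bandits in (iii).

*Other samples.* Fix $\eta>0$ and take $\varepsilon$ from Lemma 8. Choose $i_1\ge2/\varepsilon$ so that Lemmas 7 and 9 apply from epoch $i_1$ on. Fix an honest major bandit $v$ and $j\notin J$, and let $h=\lfloor\log_2t\rfloor$.

In a regular epoch $i\ge i_1$ we have $r^v\ge\mu^*-\varepsilon$. A test of $j$ with parameter $\tau$ therefore reads at most $Q_j(\tau)$ entries. It shortlists $j$ only if $Q_j(\tau)>\min(\tau,i^9)$. Only finitely many positive rates are used, so (8) and Markov's inequality bound the probability of this event by $O(i^{-8})$.

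Let $L_j$ be the furthest position in the index stream of $j$ that $v$ reads in regular epochs $i_1\le i\le h$. Besides these readings and incumbent samples, $v$ samples $j$ in four ways.

- Epochs before $i_1$ use $O(1)$ samples.
- The pilot stream uses $O((\log\log t)^5)$ samples.
- An irregular epoch uses $O(i^9)$ samples. By Lemma 7(a), their expected total is $O(1)$.
- In a regular epoch, $j$ is audited only if a test shortlists it, by Lemmas 7(c) and 9(b). The expected total is $O(\sum_ii^6i^{-8})=O(1)$.

Thus, under either rule,

$$\mathbb E[T^v_t(j)]\le\mathbb E[L_j]+o(\log t).\tag{10}$$

*Sufficiency in (i).* Let $x=w_v(|B|)$. By Lemma 9(b), all tests of $v$ in the epochs defining $L_j$ have rate at most $x$. If $x=0$, then $L_j=0$. Otherwise $L_j\le Q_j(\lceil t^x\rceil)$, and (8) gives

$$\mathbb E[L_j]\le x\big(I_j^{-1}+2\eta+o(1)\big)\log t.$$

Since $\eta$ is arbitrary, (10) proves (5). All honest regrets are $O(\log t)$, so the rule is good.

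*Part (iii).* Let $t$ be large enough that $\sqrt h\ge i_1$, and consider the regular epochs in $[\sqrt h,h]$. Suppose a faulty major bandit makes challenges in two such epochs $i'\le i$. Since $i'\ge\sqrt h\ge\sqrt i$, the later challenge requires its two sworn lists to be equal. Both rounds have $A=J$, so both challenges concern the same population.

Each faulty major bandit therefore challenges at most one population in these epochs. If $b_j$ is the number that challenge $j$, then

$$\sum_jb_j\le b,\qquad L_j\le Q_j\big(\lceil2^{\sqrt h}\rceil\big)+Q_j(\tau_{b_j}),\qquad\text{where }\tau_d=\lceil t^{x_d}\rceil.$$

The first term bounding $L_j$ covers the earlier epochs, since all rates are at most one. Its mean is $O(\sqrt{\log t})$.

The numbers $b_j$ may depend on the streams, so we bound the second term on each sample path:

$$Q_j(\tau_{b_j})\le\frac{x_{b_j}\log t+\log2}{I_j}+\sum_{d=0}^f\big(Q_j(\tau_d)-I_j^{-1}\log\tau_d\big)_+ .$$

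By (8), the sum has mean at most $(2(f+1)\eta+o(1))\log t$.

The function $d\mapsto x_d$ is convex and increasing. For $b>0$, it follows that $x_{b_j}-x_0\le(b_j/b)(x_b-x_0)$. Hence

$$\sum_{j\notin J}c_jx_{b_j}\le x_0C+(x_b-x_0)c_{\max}=C_b,$$

which is also immediate for $b=0$. Multiply (10) by $\Delta_j$, sum over $j$, and let $\eta\downarrow0$. We obtain $R^v_t\le(C_b+o(1))\log t$, uniformly over attacks.

The rule is therefore good. Summing over the $m-b$ honest major bandits gives the network upper bound, and Lemma 3 gives the matching lower bound. ∎

*Proof of Corollary 6:* (a) Lemma 2 rules out a component without a major bandit. If there is no such component, the table $w\equiv1$ satisfies (6).

(b) Apply Lemma 2 with $B=\emptyset$. For each $j\notin J$, the numbers $I_j\mathbb E[T^v_t(j)]/\log t$ satisfy each of the finitely many constraints defining $\rho$, up to a factor $1-o(1)$. Their sum is thus at least $\rho-o(1)$, which gives the lower bound. Conversely, an optimal $y$ has $y_v\le1$. The table with $w_v(0)=y_v$ and $w_v(b)=1$ for $b\ge1$ satisfies (6).

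(c) By Menger's theorem, the path condition is equivalent to the condition in (a). Lemma 2 gives its necessity. For a fixed attack, Lemma 1 with $K=V\setminus B$, and with the same faulty strategy in both scenarios, gives the lower bound $C$. The upper bounds are Theorem 5(i),(ii) with $w\equiv1$, once (E.5) is removed.

That assumption enters only through the use of Lemma 7(d) in Lemma 9(a). With one major bandit $v$, (P1) and (P2) show that every honest bandit adopts a member of $A^v$. On $\mathcal A_i$, this member is inferior only if $S^v\cap J=\emptyset$. Then $\mathcal P_i^v$ fails, and a best population fails a test with $\tau=2^i$ and $r^v\le\max_{l\notin J}\mu(\theta_l)<\mu^*$. By (3) and the independence of the pilot and index streams, this has probability $O(2^{-i}i^{-2})$. ∎

## V. Conclusions

We have extended the efficiency theorem of [1] to several major bandits, invisible plays and Byzantine agents. On every network, condition (6) describes the attainable exploration rates for each population, and a linear program gives the optimal regret in the absence of an attack. Under (7), one rule has the optimal worst-case regret constant for every faulty set. Honest minor bandits have bounded regret throughout.

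Two questions remain. We have not determined the optimal total regret under attack on an arbitrary graph. Also, the messages of $\mathcal{RA}(w)$ grow with $|\mathcal Z|$, and it would be useful to attain the same rates with messages of size polynomial in $N$ and $k$.

## VI. Appendix

### A. Proofs of the intermediate results

*Proof of Lemma 7:* Suppose the reward variance is at most $s\delta^2/4$. By Chebyshev's inequality, a mean of $s$ samples errs by more than $\delta$ with probability at most $1/4$. The median errs by more than $\delta$ only if at least half the blocks do. Hoeffding's inequality therefore gives

$$\mathbb P\big(|\operatorname{med}(q,s)-\mu|>\delta\big)\le e^{-q/8}.$$

By (E.3), for large $i$ this applies to audits with $\delta=1/i$ and to pilot estimates with $\delta=1/\ell$. In particular, $\mathcal P_i^v$ fails with probability at most $ke^{-\ell^2/8}$. This proves (a).

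Take $i$ so large that distinct means differ by more than both $4/i$ and $4/\ell$. If estimates have accuracy $\delta$ and distinct means differ by more than $4\delta$, the estimates within $2\delta$ of the largest belong exactly to the best populations. This proves (b) and shows that the initial shortlist $S_0$ equals $J$ on $\mathcal P_i^v$. On $\mathcal A_i$ we also have

$$\max_{l\in S_0}\mu(\theta_l)-2/i\le r^v\le\max_{l\in S_0}\mu(\theta_l),\tag{11}$$

which completes (c).

For (d), let $\mathcal E_i^v(0)$ be the complement of $\mathcal P^v_i$. Let $\mu^{(2)}$ be the second largest mean, counted with multiplicity. For $x>0$ and $\tau=\lceil2^{ix}\rceil$, define

$$\mathcal E_i^v(x)=\mathcal E_i^v(0)\cap\Big\{\min_{s\le\tau}g_{\tau,s}<\mu^{(2)}\text{ on }v\text{'s index stream of some }j\in J\Big\}.$$

If $j\in J$ is absent from $S_0$, then $\mathcal P_i^v$ fails, and $r^v\le\mu^{(2)}$ by (11). Hence $\mathcal E_i^v(x)$ occurs if the test does not add $j$.

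The second event in the intersection has probability $O(2^{-ix}i^c)$ for some $c$. This follows from (3) if $|J|=1$ and from (E.5) otherwise. It is independent of $\mathcal E_i^v(0)$, whose probability is $O(i^{-c-2})$. This proves (d). ∎

*Proof of Lemma 8:* We may assume $\eta<1/I_j$ for all $j\notin J$. Put $X_\tau=Q_j(\tau)/\log\tau$. By (4), for small enough $\varepsilon$,

$$\limsup_\tau\mathbb E[X_\tau]\le I_j^{-1}+\eta\qquad\text{for all }j\notin J.$$

Let $a=I_j^{-1}-\eta$. By (E.1)–(E.2), choose $\lambda$ with $\mu(\lambda)>\mu^*$ and $aI(\theta_j,\lambda)<1$. Let $s=\lfloor a\log\tau\rfloor$, which lies in $[1,\tau]$ for large $\tau$.

If $X_\tau\le a$, then the event $U=\{\min_{u\le s}g_{\tau,u}<\mu^*\}$ occurs. This event depends on the first $s$ samples only, and $\mathbb P_\lambda(U)=o(1/\tau)$ by (3). Let $\Lambda_s$ be the log-likelihood ratio of $\theta_j$ to $\lambda$ on these samples. Then

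$$\mathbb P_{\theta_j}(U)\le\mathbb P_{\theta_j}(\Lambda_s>\log\tau)+\tau\,\mathbb P_\lambda(U)\longrightarrow0,$$

because $\Lambda_s/\log\tau\to aI(\theta_j,\lambda)<1$ by the law of large numbers. Hence $\mathbb E[(I_j^{-1}-X_\tau)_+]\le\eta+o(1)$, and

$$\mathbb E[(X_\tau-I_j^{-1})_+]=\mathbb E[X_\tau]-I_j^{-1}+\mathbb E[(I_j^{-1}-X_\tau)_+]\le2\eta+o(1).\qquad∎$$
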